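\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
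\title{Dual Attainment and Uniqueness in the Optimal Transport Calibration of Local-Stochastic Volatility Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the semi-martingale optimal transport problem that Guo, Loeper and Wang proposed for calibrating Local-Stochastic Volatility (LSV) models to finitely many options. We prove that the dual problem has a maximiser if and only if the prices satisfy explicit strict inequalities, which do not depend on the cost. The maximiser is then unique and locally Lipschitz in the prices. The optimal model is also unique, and it is the strong solution of the feedback equation. The reference variance may be unbounded, non-Markovian and may touch zero. The results cover the Heston model without the Feller condition and the rough Bergomi model. They rest on a second derivative estimate for a degenerate stochastic Hamilton--Jacobi--Bellman equation whose data are only bounded and continuous.
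\end{abstract}

\section{Introduction}

A Local-Stochastic Volatility (LSV) model corrects a stochastic volatility model so that it reproduces the quoted option prices. Finitely many quotes leave many corrections to choose from. Building on \citet{AFHS}, \citet{TT} and \citet{GL}, \citet{GLW} select one by minimising a convex cost over semi-martingale laws. Their main theorem says that, \emph{if} the prices can be matched at finite cost, the minimal cost equals a finite-dimensional supremum involving the viscosity solution of a Hamilton--Jacobi--Bellman (HJB) equation. \emph{If} this supremum is attained, the optimal coefficients are expressed through the first two derivatives of that solution.

The theorem does not say which prices can be matched, when the supremum is attained, whether the derivatives exist, or whether the optimal model is unique. Moreover, its coercivity assumption fails for the cost used in the LSV calibration itself. That cost vanishes at the Heston coefficients, which are unbounded.

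The strongest subsequent results that we know of are those of \citet{CCLRa,CCLRb}. They prove dual attainment on the relative interior of the set of admissible prices, uniqueness of the optimal model, local Lipschitz dependence of the multiplier, and continuity of the optimal law. They assume that the cost confines the characteristics to a bounded set, and their regularity and stability theory requires uniform ellipticity. Neither property holds for the LSV cost. Earlier, \citet{Sam} treated a regularised problem on a bounded domain. \citet{KNS} study a static martingale transport problem with call price constraints. \citet{CCL} apply the LSV cost to lifted rough volatility models, taking the required regularity as an assumption.

In this paper, we address the four questions for a class of problems that contains the LSV calibration of \citet{GLW}, with no truncation of the coefficients or smoothing of the payoffs. The HJB equation has a unique solution that is twice continuously differentiable in the log-price at almost every time. The feedback equation has a pathwise unique strong solution, and the correction creates no price bubble. The supremum is attained \emph{exactly} on the interior of the admissible set, and we compute this interior. There the optimal model is unique, and the multiplier is locally Lipschitz in the prices. For puts of one maturity, the criterion is that all butterfly prices are positive and that each put lies strictly above a floor set by the spot--volatility correlation.

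The main difficulty is that the HJB equation loses ellipticity both where the variance is small and where the second derivative is very negative. Its coefficients are also random. Stochastic HJB equations go back to \citet{Peng}; see \citet{Qiu} for a recent viscosity theory. For deterministic singular equations, interior second derivative bounds were obtained by \citet{LQ} by a different method. We discretise in space and observe that a bound $R$ on the second derivative leaves enough diffusion to give a bound of order $R^\vartheta$, with $\vartheta<1$, at earlier times. This uses the known method of gradient estimates by coupling or doubling of variables \citep{Cra,AC}. The convergence proof uses the mollification argument of \citet{Kry00}. Deriving Lipschitz stability from local strong convexity of the dual is the strategy of \citet{CCLRa}. Concave envelopes are a familiar description of super-replication under unbounded volatility \citep{CPT}.

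Our method has a limited scope in one respect. It allows any number of uncontrolled factors, but only one controlled variance, whose cost does not depend on the spot. Thus our theorem does not contain the duality of \citet{GLW} or the results of \citet{CCLRa} for general multi-dimensional costs.

Section 2 fixes the setting. Section 3 states and proves the main theorem. Section 4 applies it to Heston and Bergomi models and to put options. Two auxiliary lemmas are proved in the Appendix.

\section{Preliminaries}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\cG_t)$. It drives everything that the calibration leaves unchanged. The reference variance $v\geq0$ is a continuous $(\cG_t)$-adapted process, and $\bar v:=1+\sup_t v_t$. The cost is a function $h:(0,\infty)\to[0,\infty)$.

There are $m$ options. The $i$-th has maturity $\tau_i\in(0,T]$ and a uniformly bounded payoff $G_i(\omega,x)$, which is $\cG_{\tau_i}$-measurable in $\omega$ and continuous in $x\in\R$. Let $0=t_0<t_1<\dots<t_N=T$, where $t_1,\dots,t_N$ are the distinct maturities. For $\lambda\in\R^m$, put
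\[
I_k:=[t_{k-1},t_k),\qquad g_k^\lambda:=\sum_{i:\,\tau_i=t_k}\lambda_iG_i .
\]
We write $\norm\cdot_n$ for the norm of $L^n(\bP)$, and $\norm\cdot_\infty$ for the essential supremum over all variables. Constants $C$ may change from line to line. The following assumption holds throughout.

\begin{assumption}\label{ass}
\begin{enumerate}[label=(\roman*)]
\item We have $v>0$, $dt\otimes d\bP$-a.e. For each $n\geq1$ there is $C_n$ such that $\norm{\bar v}_n\leq C_n$ and $\norm{(\int_s^tv_r\,dr)^{-1}}_n\leq C_n(t-s)^{-C_n}$ for all $s<t$.
\item The function $h$ is $C^2$, with $h''>0$ and $h(1)=h'(1)=0$. For some $p>1$, we have $u^{p-1}+u^{-p}\leq C(1+|h'(u)|)$ for all $u>0$.
\item No option is redundant: if $g_k^\lambda$ is a.s.\ constant in $x$, then $\lambda_i=0$ whenever $\tau_i=t_k$.
\end{enumerate}
\end{assumption}

By (ii), the conjugate $h^*(q):=\sup_{u>0}\{uq-h(u)\}$ belongs to $C^2(\R)$, and $h^*(0)=0$. Its derivative $U:=(h')^{-1}$ has $U'>0$. Moreover $h(0+)=\infty$, and
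\begin{equation}\label{eq:U}
C^{-1}(1+|q|)^{-1/p}\leq U(q)\leq C(1+|q|)^{1/(p-1)},\qquad u^p\leq C(1+h(u)).
\end{equation}

\begin{definition}
A \emph{model} started at $(s,x)$ consists of a probability space with a filtration $(\cF_t)$ satisfying the usual conditions, a $(d+1)$-dimensional $(\cF_t)$-Brownian motion $(W,B)$, and a positive progressive process $u$ with finite \emph{cost} $\E\int_s^Th(u_t)\,dt$. Its state is
\begin{equation}\label{eq:X}
X_t=x-\frac12\int_s^tv_ru_r\,dr+\int_s^t\sqrt{v_ru_r}\,dB_r .
\end{equation}
Unless stated otherwise, $(s,x)=(0,0)$. Two models are identified if $(W,X)$ has the same law in both. This law determines $u$, through the quadratic variation.
\end{definition}

In applications the asset is $S=Me^X$, where $M$ is driven by $W$, and $u\equiv1$ is the reference model. The process $B$ is also a Brownian motion for the filtration $(\cF_t\vee\cG_T)$. Hence $e^X$ is a positive local martingale for that filtration, and we may argue conditionally on $W$. By H\"older's inequality and \eqref{eq:U},
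\begin{equation}\label{eq:holder}
\E\int_t^{t'}v_ru_r\,dr\leq C(t'-t)^{1-1/p}\Big(1+\E\int_t^{t'}h(u_r)\,dr\Big).
\end{equation}

Let $D:=\partial_{xx}-\partial_x$ and $\chi(x):=e^{-|x|}$. For a random field $f$ and a time interval $J$, define the norm
\[
[f]_J:=\E\bigg[\Big(\int_J\int_\R\chi(x)\,v_t\,f(t,x)^2\,dx\,dt\Big)^{1/2}\bigg].
\]
Finally, $f^\delta:=f*\zeta_\delta$ denotes convolution in $x$ with a standard nonnegative mollifier supported in $[-\delta,\delta]$.

\section{Main results}

\subsection{Formulations}

\begin{problem}\label{prob}
Given prices $c\in\R^m$, find
\[
\cV(c):=\inf\Big\{\E\int_0^Th(u_t)\,dt\;:\;\text{models with }\E\,G_i(X_{\tau_i})=c_i,\ i=1,\dots,m\Big\}.
\]
The set of \emph{admissible} prices is $\cC:=\{c:\cV(c)<\infty\}$.
\end{problem}

The dual problem involves the backward stochastic HJB equation
\begin{equation}\label{eq:hjb}
-d\phi(t,x)=h^*\big(\half v_tD\phi(t,x)\big)\,dt+\sum_{k=1}^Ng_k^\lambda(x)\,\delta_{t_k}(dt)-\Psi(t,x)\cdot dW_t,\qquad\phi(T,\cdot)=0 .
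\end{equation}
The integrand $\Psi$ is determined by $\phi$, and we leave it out of the definition.

\begin{definition}[Regular solution]\label{def:reg}
A bounded $(\cG_t)$-adapted field $\phi$ on $[0,T]\times\R$ with $\phi(T,\cdot)=0$ is a \emph{regular solution} of \eqref{eq:hjb} if, for each $k$:
\begin{enumerate}[label=(\alph*)]
\item $\phi$ is continuous on $I_k\times\R$ and extends continuously to its closure, with $\phi(t_k^-,\cdot)=\phi(t_k,\cdot)+g_k^\lambda$;
\item for each compact interval $J\subset I_k$, the variable $R_J:=\sup_{t\in J}\norm{\partial_{xx}\phi(t,\cdot)}_{L^\infty(\R)}$ has moments of all orders, and $[\partial_xD\phi]_J<\infty$;
\item for every $x$, the process $\phi(t,x)+\int_{t_{k-1}}^th^*(\half v_rD\phi(r,x))\,dr$ is a martingale on $I_k$.
\end{enumerate}
\end{definition}

The derivatives in (b) are distributional. Condition (b) implies that $\phi(t,\cdot)\in C^2(\R)$ for a.e.\ $(t,\omega)$, and we set $D\phi:=0$ on the exceptional set. It also gives $|D\phi|\leq C(1+R_J)$ on $J\times\R$.

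To describe $\cC$, let $\hat f$ be the least majorant of $f\in C_b(\R)$ that is concave as a function of $e^x$. Explicitly,
\begin{equation}\label{eq:env}
\hat f(x)=\sup\big\{\pi f(x+y_-)+(1-\pi)f(x+y_+)\;:\;y_-<0<y_+\text{ rational},\ \pi e^{y_-}+(1-\pi)e^{y_+}=1\big\}.
\end{equation}
This function is bounded, continuous and nondecreasing. Set $\Theta^\lambda_{N+1}:=0$ and
\begin{equation}\label{eq:Theta}
f_k^\lambda(x):=g_k^\lambda(x)+\E[\Theta^\lambda_{k+1}(x)\mid\cG_{t_k}],\qquad\Theta_k^\lambda:=\widehat{f_k^\lambda},\qquad\Theta(\lambda):=\E\,\Theta_1^\lambda(0).
\end{equation}
Conditional expectations are taken by integrating out the future increments of $W$, which preserves continuity in $x$. The function $\Theta$ depends only on the payoffs and maturities.

\begin{theorem}\label{thm}
\begin{enumerate}[label=(\roman*)]
\item For every $\lambda\in\R^m$, equation \eqref{eq:hjb} has a unique regular solution $\phi_\lambda$. Equation \eqref{eq:X} with the feedback
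\begin{equation}\label{eq:fb}
u_t=U\big(\half v_tD\phi_\lambda(t,X_t)\big)
\end{equation}
has a pathwise unique strong solution $X^\lambda$. It defines a model $\bP_\lambda$, and $\E[e^{X^\lambda_T}\mid\cG_T]=1$.
\item For every $c\in\R^m$,
\begin{equation}\label{eq:dual}
\cV(c)=\sup_{\lambda\in\R^m}\{\lambda\cdot c-\phi_\lambda(0,0)\}.
\end{equation}
The infimum in Problem \ref{prob} is attained whenever $c\in\cC$.
\item The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item the supremum in \eqref{eq:dual} is attained;
\item $c\in\operatorname{int}\cC$;
\item $\lambda\cdot c<\Theta(\lambda)$ for all $\lambda\neq0$.
\end{enumerate}
In this case the maximiser $\lambda(c)$ is unique, and $\bP_{\lambda(c)}$ is the only optimal model.
\item The function $\Phi(\lambda):=\phi_\lambda(0,0)$ is $C^1$, with $\partial_i\Phi(\lambda)=\E\,G_i(X^\lambda_{\tau_i})$. Its gradient is a homeomorphism from $\R^m$ onto $\operatorname{int}\cC$. The inverse $c\mapsto\lambda(c)$ is locally Lipschitz. So is $c\mapsto D\phi_{\lambda(c)}$ for the norm $[\cdot]_J$, for each compact interval $J\subset I_k$.
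\end{enumerate}
\end{theorem}

The proof occupies the rest of this section.

\subsection{Regular solutions}

We first solve the equation with a single maturity. The estimates involve the terminal datum only through its supremum norm.

\begin{proposition}\label{prop:one}
Let $\tau\in(0,T]$. Let $g(\omega,x)$ be $\cG_\tau$-measurable in $\omega$ and continuous in $x$, with $|g|\leq\Lambda$. There is a continuous adapted field $\phi=\phi[g]$ on $[0,\tau]\times\R$ with $|\phi|\leq\Lambda$ and $\phi(\tau,\cdot)=g$, which satisfies Definition \ref{def:reg}(b) and (c) on $[0,\tau)$. If $g'$ is another such datum, then $\norm{\phi[g]-\phi[g']}_\infty\leq\norm{g-g'}_\infty$. For $J=[0,s]$ with $s<\tau$, and $n\geq2$,
\[
\norm{R_J}_n+[\partial_xD\phi]_J\leq C,\qquad\big[D\phi[g]-D\phi[g']\big]_J\leq C\norm{g-g'}_\infty ,
\]
where $C$ depends only on $n,s,\tau,\Lambda,v$ and $h$.
\end{proposition}

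\begin{proof}
\textbf{Step 1: a lattice equation.} For $\eps\in(0,\half]$, put $v^{(\eps)}:=v\wedge\eps^{-1}$ and
\[
\nabla f(x):=\frac{f(x+\eps)-f(x)}\eps,\qquad\nabla^-f(x):=\nabla f(x-\eps),\qquad\nabla^2:=\nabla^-\nabla,\qquad D_\eps:=\nabla^2-\nabla .
\]
Then $D_\eps$ generates a nearest-neighbour walk on $\eps\Z$. Consider
\begin{equation}\label{eq:scheme}
\phi_\eps(t,x)=\E\Big[g(x)+\int_t^\tau h^*\big(\half v_r^{(\eps)}D_\eps\phi_\eps(r,x)\big)\,dr\;\Big|\;\cG_t\Big],\qquad x\in\eps\Z .
\end{equation}
We take versions that are continuous in $t$, and extend them as constants on each cell $[x,x+\eps)$. If $\psi$ is the difference of two bounded solutions, the mean value theorem shows that
\begin{equation}\label{eq:lin}
\psi(t,x)+\int_0^tb\,D_\eps\psi(r,x)\,dr\quad\text{is a martingale.}
\end{equation}
Here $b\geq0$ is $\half v^{(\eps)}$ times the average of $U$ between the two arguments of $h^*$. By Lemma \ref{lem:A1}(i), solutions are monotone in $g$ and nonexpansive for $\norm\cdot_\infty$.

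To obtain existence, continue $h^*$ by its tangents outside $[-3\Lambda\eps^{-3},3\Lambda\eps^{-3}]$. Picard iteration in the supremum norm then gives a unique bounded solution. Constants are solutions, so comparison gives $|\phi_\eps|\leq\Lambda$. Hence the modification of $h^*$ is never used. From now on, constants do not depend on $\eps$.

\textbf{Step 2: second differences.} Let $R_t:=1+\sup_{r\leq t,\,x}|\nabla^2\phi_\eps(r,x)|$, so that $R_t\leq1+4\Lambda\eps^{-2}$. Summing $l$ consecutive first differences gives $|\nabla\phi_\eps|\leq2\Lambda/(l\eps)+(l-1)\eps R_t$ on $[0,t]$. With $l=\lceil\eps^{-1}R_t^{-1/2}\rceil$, we get
\begin{equation}\label{eq:landau}
|\nabla\phi_\eps|\leq CR_t^{1/2},\qquad|D_\eps\phi_\eps|\leq CR_t\qquad\text{on }[0,t].
\end{equation}
Let $\psi$ be the difference of two solutions with data bounded by $\Lambda$, and let $\bar R_t$ be the larger of their two values of $R_t$. Since $v^{(\eps)}\geq v/\bar v$, \eqref{eq:U} and \eqref{eq:landau} give
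\begin{equation}\label{eq:b}
C^{-1}\,\bar v^{-2}\,\bar R_t^{-1/p}\,v_r\leq b(r,x)\leq C(\bar v\bar R_t)^C,\qquad r\leq t .
\end{equation}
For $s<t<\tau$, put $\Xi_{s,t}:=\bar v\,\big(1+(\int_s^tv_r\,dr)^{-1/2}\big)$. Lemma \ref{lem:A1}(ii) yields
\begin{equation}\label{eq:grad}
|\nabla\psi(r,x)|\leq C\,\E\Big[\sup_y|\psi(t,y)|\;\bar R_t^{1/(2p)}\,\Xi_{s,t}\;\Big|\;\cG_r\Big],\qquad r\leq s .
\end{equation}
The translate $\phi_\eps(\cdot,\cdot+\eps)$ is a solution with the same $R_t$. So \eqref{eq:grad} applies to $\psi=\eps\nabla\phi_\eps$, and with \eqref{eq:landau} it gives
\[
R_s\leq C\sup_r\E[R_t^\vartheta\,\Xi_{s,t}\mid\cG_r],\qquad\vartheta:=\frac12+\frac1{2p}<1 .
\]
By the inequalities of Doob and H\"older and Assumption \ref{ass}(i),
\[
\norm{R_s}_n\leq C\norm{R_t}_n^\vartheta\,\norm{\Xi_{s,t}}_{n/(1-\vartheta)}\leq C(t-s)^{-C}\norm{R_t}_n^\vartheta .
\]
Iterating along $s_i:=\tau-2^{-i}(\tau-s)$, we find
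\[
\log\norm{R_s}_n\leq\sum_{i<l}\vartheta^i\log\big(C(s_{i+1}-s_i)^{-C}\big)+\vartheta^l\log(1+4\Lambda\eps^{-2}).
\]
Letting $l\to\infty$ removes the dependence on $\eps$:
\begin{equation}\label{eq:R}
\norm{R_s}_n\leq C(\tau-s)^{-C}.
\end{equation}

\textbf{Step 3: an energy estimate.} Let $\psi$ be a difference as in Step 2. Put $J=[0,s]$ and $L:=\sup_{r\leq s,\,x}|\nabla\psi|$. Apply $\nabla$ to \eqref{eq:lin}, use It\^o's formula for $(\nabla\psi)^2$, and drop the initial value and the quadratic variation. After integrating against $\chi$ and summing by parts, we obtain
\[
\E\int\chi\,(\nabla\psi(s,x))^2\,dx\geq2\,\E\int_0^s\!\!\int b\,D_\eps\psi\;\nabla^-(\chi\nabla\psi)\,dx\,dr .
\]
Since $|\nabla^-\chi|\leq2\chi$, we have $\nabla^-(\chi\nabla\psi)=\chi\,(D_\eps\psi+e)$ with $|e|\leq3L$. The inequality $2a(a+e)\geq a^2-e^2$, the upper bound in \eqref{eq:b}, and \eqref{eq:R} give
\[
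\E\int_0^s\!\!\int\chi\,b\,(D_\eps\psi)^2\,dx\,dr\leq C\,\E\big[L^2(\bar v\bar R_s)^C\big]\leq C\norm L_4^2 .
\]
By the lower bound in \eqref{eq:b} and the Cauchy--Schwarz inequality, $[D_\eps\psi]_J\leq C\norm L_4$.

We use this twice. For a translation by $y\in\eps\Z$, we have $L\leq R_s|y|$. A general translate agrees at each point with one of the two neighbouring lattice translates. For two data $g,g'$, \eqref{eq:grad} and \eqref{eq:R} give $\norm L_4\leq C\norm{g-g'}_\infty$. Therefore
\begin{equation}\label{eq:energy}
\big[D_\eps\phi_\eps(\cdot,\cdot+y)-D_\eps\phi_\eps\big]_J\leq C(|y|+\eps),\qquad\big[D_\eps\phi_\eps[g]-D_\eps\phi_\eps[g']\big]_J\leq C\norm{g-g'}_\infty .
\end{equation}

\textbf{Step 4: convergence.} Suppose first that $g$ has a deterministic Lipschitz constant $L_0$. By comparison with translates, $|\phi_\eps(t,x)-\phi_\eps(t,x')|\leq L_0(|x-x'|+\eps)$. Take two meshes $\eps,\eps'$ and set $\psi:=\phi_{\eps'}-\phi_\eps^\delta$ on $\eps'\Z$. Then $\psi+\int(bD_{\eps'}\psi+f)\,dr$ is a martingale for some bounded $b\geq0$, where
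\begin{align*}
f&=h^*\big(\half v^{(\eps')}D_{\eps'}\phi_\eps^\delta\big)-\Big(h^*\big(\half v^{(\eps)}D_\eps\phi_\eps\big)\Big)^\delta\\
&\leq h^*\big(\half v^{(\eps')}D_{\eps'}\phi_\eps^\delta\big)-h^*\big(\half v^{(\eps)}D_\eps\phi_\eps^\delta\big)\leq C_\delta(\eps+\eps')\,\bar v^C .
\end{align*}
The first inequality is Jensen's. The second uses \eqref{eq:U}, the bound $v-v^{(\eps)}\leq\eps v^2$, and the fact that the first three derivatives of $\phi_\eps^\delta$ are bounded by $C_\delta$. Apply Lemma \ref{lem:A1}(i), and then exchange $\eps$ and $\eps'$. This gives
\[
\E\sup_{t,x}|\phi_\eps-\phi_{\eps'}|\leq CL_0(\delta+\eps+\eps')+C_\delta(\eps+\eps').
\]
Thus $\phi_\eps$ converges in this norm to a continuous field $\phi[g]$ with terminal value $g$. The map $g\mapsto\phi[g]$ is monotone and nonexpansive.

For general $g$, let $g_j^-(x):=\inf_y\{g(y)+j|x-y|\}$ and $g_j^+(x):=\sup_y\{g(y)-j|x-y|\}$. Define $\phi=\phi[g]$ as the increasing limit of $\phi[g_j^-]$. The map remains nonexpansive. Since $\phi[g_j^-]\leq\phi\leq\phi[g_j^+]$ and $g_j^\pm\to g$, the field $\phi$ is continuous at each point of $\{\tau\}\times\R$. Choose $\eps_j\to0$ so that $\varphi_j:=\phi_{\eps_j}[g_j^-]$ satisfies $\E\sup|\varphi_j-\phi[g_j^-]|\leq2^{-j}$. Then, almost surely, $\varphi_j\to\phi$ everywhere. For two data, we use the same $\eps_j$.

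\textbf{Step 5: the limit equation.} By \eqref{eq:landau}, \eqref{eq:R} and Fatou's lemma, $\norm{R_J}_n\leq C$, and $\phi$ is a.s.\ Lipschitz in $x$, uniformly on $J$. Let $\Gamma_j:=D_{\eps_j}\varphi_j$. By \eqref{eq:energy}, $[\Gamma_j-\Gamma_j^\delta]_J\leq C(\delta+\eps_j)$. For fixed $\delta$, $\Gamma_j^\delta=\varphi_j*D_{\eps_j}\zeta_\delta$ converges boundedly to $D\phi^\delta$. Also $[D\phi^\delta-D\phi]_J\to0$ as $\delta\to0$, by dominated convergence. Hence $[\Gamma_j-D\phi]_J\to0$. Both bounds in \eqref{eq:energy} pass to the limit, and the first gives $[\partial_xD\phi]_J\leq C$ by Fatou's lemma.

As $v>0$ a.e., $\Gamma_j\to D\phi$ in measure. With the moment bounds \eqref{eq:R}, it follows that
\[
h^*\big(\half v^{(\eps_j)}\Gamma_j\big)\to h^*\big(\half vD\phi\big)\quad\text{in }L^1(\chi\,dx\,dt\,d\bP)\text{ on }J.
\]
Mollify \eqref{eq:scheme} and let $j\to\infty$. By Doob's inequality, $\phi^\delta(t,x)+\int_0^t(h^*(\half vD\phi))^\delta(r,x)\,dr$ is a continuous martingale on $J$ for each $x$. Since $\phi$ is Lipschitz in $x$ uniformly on $J$, it is jointly continuous there. Finally, $D\phi(r,\cdot)$ is continuous for a.e.\ $(r,\omega)$, so letting $\delta\to0$ gives (c) for every $x$.
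\end{proof}

Going backwards in $k$, we define $\phi_\lambda$ on $I_k$ by applying the proposition with $\tau=t_k$ and $g=\phi_\lambda(t_k,\cdot)+g_k^\lambda$. This is a regular solution. For $\lambda,\lambda'$ in a bounded set and a compact interval $J\subset I_k$,
\begin{equation}\label{eq:unif}
\norm{\phi_\lambda}_\infty+\norm{R_J}_n\leq C,\qquad\norm{\phi_\lambda-\phi_{\lambda'}}_\infty+[D\phi_\lambda-D\phi_{\lambda'}]_J\leq C|\lambda-\lambda'| .
\end{equation}

\subsection{Verification}

Let $\cE(u,q):=h(u)+h^*(q)-uq$. It is nonnegative and vanishes exactly when $u=U(q)$. In the next two lemmas, $\phi$ is any regular solution of \eqref{eq:hjb}, and $q:=\half vD\phi$.

\begin{lemma}\label{lem:ver}
For every model started at $(s,x)$ and every $t\geq s$,
\begin{equation}\label{eq:ver}
\phi(t,X_t)=\E\Big[\sum_{t_k>t}g_k^\lambda(X_{t_k})-\int_t^Th(u_r)\,dr+\int_t^T\cE\big(u_r,q(r,X_r)\big)\,dr\;\Big|\;\cF_t\Big].
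\end{equation}
\end{lemma}

\begin{proof}
Let $[t,t']\subset I_k$. Using only $\E\int_t^{t'}u_r^p\,dr<\infty$, we show that
\begin{equation}\label{eq:local}
\E[\phi(t',X_{t'})-\phi(t,X_t)\mid\cF_t]=\E\Big[\int_t^{t'}\big(u_r\,q(r,X_r)-h^*(q(r,X_r))\big)\,dr\;\Big|\;\cF_t\Big].
\end{equation}
Take a partition $(r_i)$ of $[t,t']$. It\^o's formula in the filtration $(\cF_r\vee\cG_T)$ gives
\[
\E\big[\phi^\delta(r_{i+1},X_{r_{i+1}})-\phi^\delta(r_{i+1},X_{r_i})\mid\cF_t\big]=\E\Big[\int_{r_i}^{r_{i+1}}\half v_ru_rD\phi^\delta(r_{i+1},X_r)\,dr\;\Big|\;\cF_t\Big].
\]
The increments of $W$ after $r_i$ are independent of $\cF_{r_i}$. Hence Definition \ref{def:reg}(c) gives
\[
\E\big[\phi^\delta(r_{i+1},X_{r_i})-\phi^\delta(r_i,X_{r_i})\mid\cF_t\big]=-\E\Big[\int_{r_i}^{r_{i+1}}(h^*(q))^\delta(r,X_{r_i})\,dr\;\Big|\;\cF_t\Big].
\]
Sum over $i$ and let the mesh tend to zero, using the joint continuity of $D\phi^\delta$. Then let $\delta\to0$, using the continuity of $q$ in $x$. All integrands are dominated by $C(1+u_r)\big(\bar v(1+R_{[t,t']})\big)^C$, which is integrable. This proves \eqref{eq:local}.

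The integrand in \eqref{eq:local} equals $h(u)-\cE(u,q)$. Let $t'\uparrow t_k$, using bounded and monotone convergence. Adding over the periods with Definition \ref{def:reg}(a) gives \eqref{eq:ver}.
\end{proof}

\begin{lemma}\label{lem:sde}
For every $(s,x)$, equation \eqref{eq:X} with $u_t=U(q(t,X_t))$ has a pathwise unique strong solution on $[s,T]$. Its cost is at most $2N\norm\phi_\infty$, and $\E[e^{X_T}\mid\cG_T]=e^x$.
\end{lemma}

\begin{proof}
Let $J\subset I_k$ be a compact interval. For a.e.\ path of $W$, the field $U(q)$ is continuous in $x$ and lies between two positive constants on $J\times\R$. The process $e^X$ solves a driftless equation with coefficient $\sigma(t,y)=y\,\big(v_tU(q(t,\log y))\big)^{1/2}$. The function $\sqrt U$ is locally Lipschitz, and $[\partial_xD\phi]_J<\infty$. Hence, for $y,y'$ in a compact subset of $(0,\infty)$,
\[
|\sigma(t,y)-\sigma(t,y')|^2\leq a_t\,|y-y'|,\qquad\text{where }\int_Ja_t\,dt<\infty\text{ a.s.}
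\]
If $X,X'$ are two solutions with the same starting point, then $\Delta:=e^X-e^{X'}$ satisfies $\int_J1_{\{\Delta>0\}}\Delta^{-1}\,d\langle\Delta\rangle<\infty$. Its local time at zero therefore vanishes \citep[Lemma IX.3.3]{RY}. So $|\Delta|$ is a nonnegative local martingale starting from zero, and $\Delta=0$. By continuity of paths, uniqueness extends across the maturities.

For bounded coefficients that are continuous in $x$, pathwise uniqueness implies that the Euler approximations converge in probability, uniformly in time, to a strong solution \citep[Theorem 2.4]{GK}. We apply this on $J$, conditionally on $W$. The approximations are adapted to $(W,B)$, so their limit is too. This gives a solution up to, but not including, the next maturity $t_k$.

By \eqref{eq:U} and Definition \ref{def:reg}(b), identity \eqref{eq:local} applies to this solution, and its integrand is $h(u)$. Thus the cost accumulated before $t_k$ is at most $2\norm\phi_\infty$. By \eqref{eq:holder}, $X$ extends continuously to $t_k$, and we continue in the next period.

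By \eqref{eq:ver} and \eqref{eq:U}, $\E[\int_t^Tu_r\,dr\mid\cF_t]\leq C$ for all $t$. Let $\varsigma_j:=\inf\{t\geq s:v_t>j\}\wedge T$. The martingale $\int\sqrt{vu}\,dB$ stopped at $\varsigma_j$ is then in BMO, so its stochastic exponential is a true martingale \citep[Theorem 2.3]{Kaz}. The variable $\E[e^{X_{\varsigma_j}}\mid\cG_T]$ is at most $e^x$ and has mean $e^x$, so it equals $e^x$. The last claim follows, because $\varsigma_j$ is $\cG_T$-measurable and equals $T$ for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(i)]
Only the uniqueness of $\phi_\lambda$ remains. Let $\phi,\phi'$ be regular solutions. Apply \eqref{eq:ver} to both, along the feedback model of $\phi$ started at $(s,x)$. This gives $\phi(s,x)\leq\phi'(s,x)$, and equality follows by symmetry.
\end{proof}

\subsection{Duality}

By Lemmas \ref{lem:ver} and \ref{lem:sde},
\begin{equation}\label{eq:Phi}
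\Phi(\lambda)=\max_{\text{models}}\E\Big[\sum_{i=1}^m\lambda_iG_i(X_{\tau_i})-\int_0^Th(u_t)\,dt\Big].
\end{equation}
A maximiser has $\cE=0$, so it satisfies \eqref{eq:fb}. By pathwise uniqueness, $\bP_\lambda$ is the only maximiser. We next compute the support function of $\cC$.

\begin{lemma}\label{lem:supp}
For every $\lambda\in\R^m$, $\sup_{c\in\cC}\lambda\cdot c=\Theta(\lambda)$.
\end{lemma}

\begin{proof}
We drop the superscript $\lambda$. In any model, the increments of $W$ after $t_k$ are independent of $\cF_{t_k}$. So $\E g_k(X_{t_k})=\E f_k(X_{t_k})-\E\Theta_{k+1}(X_{t_k})$, and the prices $c$ of the model satisfy
\[
\Theta(\lambda)-\lambda\cdot c=\sum_{k=1}^N\E\big[\Theta_k(X_{t_{k-1}})-f_k(X_{t_k})\big].
\]
Each term is nonnegative. Indeed, $f_k\leq\Theta_k$, the function $\Theta_k$ is concave and nondecreasing in $e^x$, and $e^X$ is a supermartingale given $W$.

It remains to extend a model built on $[0,t_{k-1}]$ so that the $k$-th term is small. Write $X':=X_{t_{k-1}}$ and fix $\delta>0$. By \eqref{eq:env}, there are finitely valued variables $y_-<0<y_+$, measurable for $\cF_{t_{k-1}}\vee\cG_{t_k}$, such that
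\[
\E\big[\pi f_k(X'+y_-)+(1-\pi)f_k(X'+y_+)\big]>\E\,\Theta_k(X')-\delta .
\]
The filtration $(\cG_t)$ is left-continuous, so we may take them measurable for $\cF_{t_{k-1}}\vee\cG_s$, for some $s\in I_k$. Use $u=j$ from time $s$ until $X-X_s$ leaves $(y_-,y_+)$, and $u=1/j$ at all other times of $I_k$. The cost is finite.

Let $j\to\infty$. Since $\int_s^{t_k}v_r\,dr>0$, the exit occurs before $t_k$ with probability tending to one. Given $\cF_s\vee\cG_T$, the probability of exiting at $y_-$ tends to $\pi$, by optional stopping of $e^X$. The other increments of $X$ tend to zero in probability. Hence the $k$-th term is less than $\delta$ for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(ii) and (iii)]
The function $\cV$ is convex, since we may choose between two models by tossing a coin at time zero. It is proper, since $u\equiv1$ has zero cost. By Lemma \ref{lem:A2}, it is lower semi-continuous, and the infimum is attained when finite. By \eqref{eq:Phi}, $\Phi=\cV^*$. The Fenchel--Moreau theorem gives $\cV=\Phi^*$, which is (ii).

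The supremum in \eqref{eq:dual} is attained at $\lambda$ if and only if $\cV(c)+\Phi(\lambda)=\lambda\cdot c$, that is, $c\in\partial\Phi(\lambda)$. In that case, any optimal model for $c$ is a maximiser in \eqref{eq:Phi}, so it equals $\bP_\lambda$. Thus $\partial\Phi(\lambda)$ consists only of the price vector of $\bP_\lambda$. The finite convex function $\Phi$ is therefore $C^1$, with the gradient stated in (iv).

We claim that $\nabla\Phi$ is injective. If $\nabla\Phi(\lambda)=\nabla\Phi(\lambda')$, then $\bP_\lambda$ is also a maximiser for $\lambda'$. Hence $\psi:=\phi_{\lambda'}-\phi_\lambda$ satisfies $D\psi(t,X^\lambda_t)=0$, $dt\otimes d\bP$-a.e. Fix $t\in(t_{k-1},t_k)$ and condition on $\cF_{t_{k-1}}\vee\cG_T$. By time change,
\[
X_t^\lambda=X^\lambda_{t_{k-1}}+\tilde B_A-A/2,
\]
where $\tilde B$ is a Brownian motion and $A$ lies in a fixed interval $[a_0,a_1]\subset(0,\infty)$. With positive probability, $\tilde B_a-a/2$ stays in any prescribed open interval for all $a\in[a_0,a_1]$. So $X_t^\lambda$ has full support given $W$.

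As $D\psi(t,\cdot)$ is continuous, it vanishes identically for a.e.\ $(t,\omega)$. Bounded solutions of $D\psi=0$ are constant. By continuity in time, $\psi(t,\cdot)$ and its left limits are constant for all $t$. Thus each jump $g_k^{\lambda'-\lambda}$ is constant in $x$, and Assumption \ref{ass}(iii) gives $\lambda=\lambda'$.

By invariance of domain, $\nabla\Phi$ is a homeomorphism onto an open subset of $\cC$. This shows that (a) implies (b). Conversely, $\cV$ has a subgradient at each point of $\operatorname{int}\cC$, so (b) implies (a). The equivalence of (b) and (c) follows from Lemma \ref{lem:supp} and the description of the interior of a convex set by its support function \citep[Theorem 13.1]{Roc}.
\end{proof}

\subsection{Stability}

We use the following lower bound of Krylov--Safonov type on occupation times; see \citet{Kry12,Kry23}. It is stated there on parabolic cylinders, and the form below follows by rescaling and covering.

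\begin{lemma}[Krylov]\label{lem:kry}
For all $\Lambda\geq1$ and $\delta>0$ there is $\gamma>0$ with the following property. Let $\tilde X$ be a real It\^o process with $|\tilde X_0|\leq\Lambda$, drift bounded by $\Lambda$, and $d\langle\tilde X\rangle/dt\in[\Lambda^{-1},\Lambda]$. Then $\E\int_0^\Lambda1_E(t,\tilde X_t)\,dt\geq\gamma$ for every Borel set $E\subset[0,\Lambda]\times[-\Lambda,\Lambda]$ of Lebesgue measure at least $\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm}(iv)]
Only the Lipschitz statements remain. Write $q=\half vD\phi_\lambda$ and $q'=\half vD\phi_{\lambda'}$. Applying \eqref{eq:ver} to $\phi_{\lambda'}$ along $X^\lambda$ gives
\begin{equation}\label{eq:breg}
\Phi(\lambda')-\Phi(\lambda)-\nabla\Phi(\lambda)\cdot(\lambda'-\lambda)=\E\int_0^T\big(h^*(q')-h^*(q)-U(q)(q'-q)\big)(t,X_t^\lambda)\,dt .
\end{equation}
We show that on each bounded set this is at least $\gamma|\lambda'-\lambda|^2$, for some $\gamma>0$. Then $|\nabla\Phi(\lambda')-\nabla\Phi(\lambda)|\geq2\gamma|\lambda'-\lambda|$ on that set, and the result follows from the continuity of $\lambda(\cdot)$ and \eqref{eq:unif}.

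Suppose not. Then there are bounded sequences $\lambda_j\neq\lambda_j'$ for which \eqref{eq:breg} is $o(|\lambda_j'-\lambda_j|^2)$. Put
\[
\mu_j:=\frac{\lambda_j'-\lambda_j}{|\lambda_j'-\lambda_j|},\qquad\psi_j:=\frac{\phi_{\lambda_j'}-\phi_{\lambda_j}}{|\lambda_j'-\lambda_j|}.
\]
We may assume that $\mu_j\to\mu$. Let $k$ be the largest index with $g_k^\mu\neq0$. By Assumption \ref{ass}(iii), it exists, and $g_k^\mu$ is not a.s.\ constant in $x$.

Let $J=[t_{k-1},t]\subset I_k$. By \eqref{eq:unif}, the suprema of $|q|$ and $|q'|$ over $J\times\R$ are tight in $j$. Since $U'$ is continuous and positive, \eqref{eq:breg} implies that $D\psi_j(r,X_r^{\lambda_j})\to0$ in $dr\otimes d\bP$-measure on $J$.

Condition on $\cF_{t_{k-1}}\vee\cG_T$, and run $X^{\lambda_j}$ on $J$ with the clock $\int_{t_{k-1}}^{\cdot} v_r\,dr$. Its drift is $-U(q)/2$ and its variance rate is $U(q)$; after $J$, continue it as a Brownian motion. Lemma \ref{lem:kry} then applies with a fixed $\Lambda$, outside an event whose probability is small uniformly in $j$ when $\Lambda$ is large. Take for $E$ the set where $|D\psi_j|>\delta$ and $|x|\leq\Lambda$, which depends only on $W$. Its expected occupation time tends to zero. It follows that $D\psi_j\to0$ in measure for $\chi v\,dx\,dr\,d\bP$ on $J$.

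Since $[D\psi_j]_J\leq C$ by \eqref{eq:unif}, we deduce that $\int_J\int\chi v|D\psi_j|\,dx\,dr\to0$ in probability. As $\partial_x\psi_j(r,\cdot)$ is bounded,
\[
\partial_x\psi_j(r,x)=-\int_x^\infty e^{x-y}D\psi_j(r,y)\,dy .
\]
Hence, for each $x$, $\psi_j(r,x)-\psi_j(r,0)\to0$ in $dr\otimes d\bP$-measure on $I_k$.

On the other hand, let $r\in I_k$. By \eqref{eq:ver}, $\psi_j(r,x)$ lies between the two values of
\[
\E\Big[\sum_{l\geq k}g_l^{\mu_j}(X_{t_l})\;\Big|\;\cG_r\Big]
\]
given by the feedback models of $\lambda_j$ and $\lambda_j'$ started at $(r,x)$. Their costs are uniformly bounded. By \eqref{eq:holder}, $\E|X_{t_k}-x|\to0$ as $r\uparrow t_k$, uniformly in $j$. Therefore
\[
\E|\psi_j(r,x)-g_k^\mu(x)|\leq C|\mu_j-\mu|+o(1)\qquad\text{as }r\uparrow t_k,\text{ uniformly in }j .
\]
Combining the two conclusions, $g_k^\mu(x)=g_k^\mu(0)$ a.s.\ for every $x$. This is a contradiction.
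\end{proof}

\section{LSV Calibration}

We normalise the spot to one and the rates to zero; deterministic rates only change the payoffs. In \citet[Section 4]{GLW}, the variance follows
\[
dV_t=\kappa(\theta-V_t)\,dt+\xi\sqrt{V_t}\,dW_t,\qquad\kappa,\theta,\xi,V_0>0 .
\]
The log-price $Z$ has variance rate $\sigma_t^2$, drift $-\sigma_t^2/2$ and covariation $d\langle Z,V\rangle_t=\bar\eta\xi V_t\,dt$, where $|\bar\eta|<1$. Up to a positive factor, the running cost is $h(u_t)$, with
\begin{equation}\label{eq:cost}
u_t=\frac{\sigma_t^2-\bar\eta^2V_t}{(1-\bar\eta^2)V_t},\qquad h(u)=\frac{u^{1+p}}{p+1}+\frac{u^{1-p}}{p-1}-\frac{2p}{p^2-1},\qquad p>1 .
\end{equation}
Define
\[
v:=(1-\bar\eta^2)V,\qquad Y_t:=\bar\eta\int_0^t\sqrt{V_r}\,dW_r-\frac{\bar\eta^2}2\int_0^tV_r\,dr,\qquad X:=Z-Y .
\]
Since $V>0$ a.e., $V$ and $W$ generate the same filtration. The process $X$ has drift $-vu/2$, variance rate $vu$ and zero covariation with $W$. By L\'evy's theorem it has the form \eqref{eq:X}. Conversely, each model gives such a pair $(Z,V)$. So their calibration problem, with payoffs $\tilde G_i\in C_b(\R^2)$, is exactly Problem \ref{prob} with $G_i(x)=\tilde G_i(x+Y_{\tau_i},V_{\tau_i})$.

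\begin{proposition}
For non-redundant payoffs, Theorem \ref{thm} applies to this problem, with no Feller condition. Moreover, $\phi_\lambda(t,x)=\tilde\phi_\lambda(t,x+Y_t,V_t)$ for a deterministic function $\tilde\phi_\lambda$. Between maturities and for $V>0$, it is a continuous viscosity solution of
\begin{equation}\label{eq:pde}
\partial_t\tilde\phi+\kappa(\theta-V)\partial_V\tilde\phi+\half\xi^2V\partial_{VV}\tilde\phi+\bar\eta\xi V\partial_{ZV}\tilde\phi+\half\bar\eta^2VD\tilde\phi+h^*\big(\half(1-\bar\eta^2)VD\tilde\phi\big)=0,
\end{equation}
where $D=\partial_{ZZ}-\partial_Z$. This is the HJB equation of \citet{GLW}. For $c\in\operatorname{int}\cC$, the unique optimal model has
\[
\sigma_t^2=V_t\Big(\bar\eta^2+(1-\bar\eta^2)\,U\big(\half(1-\bar\eta^2)V_t\,D\tilde\phi_{\lambda(c)}(t,Z_t,V_t)\big)\Big),
\]
where the derivatives exist in the classical sense, $dt\otimes d\bP$-a.e.
\end{proposition}

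\begin{proof}
Since $h'(u)=u^p-u^{-p}$, Assumption \ref{ass}(ii) holds. The variable $\sup_tV_t$ has all moments, and $V_t>0$ a.s.\ for each $t$. For $z>0$, let $\gamma=(\kappa^2+2\xi^2z)^{1/2}$. The bond price formula of \citet{CIR} gives
\[
\E\,e^{-z\int_s^tV_r\,dr}\leq\bigg(\frac{2\gamma e^{(\gamma+\kappa)(t-s)/2}}{(\gamma+\kappa)e^{\gamma(t-s)}+\gamma-\kappa}\bigg)^{2\kappa\theta/\xi^2}\leq Ce^{-(t-s)\sqrt z/C}.
\]
Integrating against $z^{n-1}dz$, we get $\E(\int_s^tV_r\,dr)^{-n}\leq C_n(t-s)^{-2n}$. This proves Assumption \ref{ass}(i). The same holds when the factors are restarted at time $s$ from $(V_s,Y_s)=(w,0)$, with $w\geq0$.

Let $\tilde\phi_\lambda(s,z,w)$ be the value \eqref{eq:Phi} of this restarted problem, with $X_s=z$ and the options maturing after $s$. Only controls with cost below a fixed constant matter. A control can be moved to another starting time by restricting it or by extending it with $u=1$, and neither increases its cost. The pair $(V,Y)$ depends continuously in probability on its initial data. By H\"older's inequality, as in \eqref{eq:holder}, the expected payoffs are then continuous in $(s,z,w)$ between maturities, uniformly over these controls. So $\tilde\phi_\lambda$ is continuous there.

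Conditioning the optimal model started at $(s,x)$ on $\cF_s$ gives $\phi_\lambda(s,x)\leq\tilde\phi_\lambda(s,x+Y_s,V_s)$. For the reverse inequality, take a fine countable partition of the values of $(x+Y_s,V_s)$. On each cell, use the optimal control of a problem restarted from a point of that cell, and apply \eqref{eq:ver} and the uniform continuity just noted.

Finally, apply \eqref{eq:ver} to the restarted problems. Between maturities, $\tilde\phi_\lambda(t,Z_t,V_t)-\int h(u)\,dr$ is a supermartingale for every constant $u$, and a martingale for the optimal $u$. It\^o's formula for test functions turns these two facts into the supersolution and subsolution inequalities for \eqref{eq:pde}. The formula for $\sigma^2$ is \eqref{eq:fb}.
\end{proof}

\begin{remark}
Assumption \ref{ass}(i) also holds if $\log v$ is a continuous adapted Gaussian process, because $\sup v$ and $\sup v^{-1}$ then have all moments by Fernique's theorem. This covers the multi-factor and rough Bergomi models, with no Markovian approximation.
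\end{remark}

Now let $S=Me^X$, where $M$ is a positive $(\cG_t)$-local martingale with $M_0=1$; in the Heston case, $M=e^Y$. Consider puts with strikes $0<K_1<\dots<K_l$ at each maturity $t_k$, and prices $c_{k,i}$. These payoffs are non-redundant. Set $K_0:=0$, $c_{k,0}:=0$ and $c_{0,i}:=\E(K_i-M_T)^+$.

\begin{corollary}\label{cor}
Suppose that $N=1$, or that $M\equiv1$. The supremum in \eqref{eq:dual} is attained if and only if, for all $k\geq1$,
\begin{equation}\label{eq:crit}
0<\frac{c_{k,1}-c_{k,0}}{K_1-K_0}<\dots<\frac{c_{k,l}-c_{k,l-1}}{K_l-K_{l-1}}<1\qquad\text{and}\qquad c_{k,i}>c_{k-1,i},\quad i=1,\dots,l .
\end{equation}
\end{corollary}

\begin{proof}
The weak inequalities hold on $\cC$. The first group holds for put prices under any law, and the second follows from Jensen's inequality given $W$. Hence the strict inequalities hold on $\operatorname{int}\cC$.

Conversely, assume \eqref{eq:crit}. Let $\mathcal L$ be the span of the constant $1$ and the put payoffs, viewed as functions of $S$. For $k\geq0$, let $\Pi_k$ be the linear functional on $\mathcal L$ that sends $1$ to $1$ and the $i$-th put to $c_{k,i}$. For $k\geq1$, the first group of inequalities says that $\Pi_kf=\sum_{i=0}^l\pi_{k,i}f(K_i)$ with all $\pi_{k,i}>0$.

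The concave envelope of a function in $\mathcal L$ is a constant minus a nonnegative combination of the puts. View $g_k=g_k^\lambda$ as an element of $\mathcal L$. Let $w_{N+1}=0$, and let $w_k$ be the concave envelope of $g_k+w_{k+1}$. In both cases of the statement, \eqref{eq:Theta} gives $\Theta(\lambda)=\Pi_0w_1$. Thus
\[
\Theta(\lambda)-\lambda\cdot c=\sum_{k=1}^N\Pi_k(w_k-g_k-w_{k+1})+\sum_{k=1}^N(\Pi_{k-1}-\Pi_k)w_k .
\]
Every term is nonnegative. If all vanish, then $g_k=w_k-w_{k+1}$ and each $w_k$ is constant, so $\lambda=0$. This is condition (c) of Theorem \ref{thm}(iii).
\end{proof}

\begin{remark}
For $M\equiv1$, \eqref{eq:crit} is the strict form of the static no-arbitrage conditions \citep{CM,DH}. For $\bar\eta\neq0$, absence of arbitrage does not imply admissibility. No model of finite cost prices the at-the-money put of maturity $T$ below $\E(1-M_T)^+$, which is positive.
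\end{remark}

\begin{remark}
Admissibility does not imply dual attainment. Take $v\equiv1$, $M\equiv1$, the cost \eqref{eq:cost}, and one put with strike $\half$ and price $0$. The asset $S_t=\half(1+e^{B_t-t/2})$ matches this price. Its control $u=(1-1/(2S))^2$ is bounded and has all negative moments, so its cost is finite. By Corollary \ref{cor}, the supremum is not attained.
\end{remark}

\begin{remark}
By Theorem \ref{thm}(i), $\E S_T=\E M_T$ under every $\bP_\lambda$. Hence $S$ is a true martingale whenever $M$ is, as in the Heston case \citep{AP}. Put--call parity then holds in the optimal model, so it also matches the corresponding call prices.
\end{remark}

\appendix
\section{Appendix}

\subsection{Lemma \ref{lem:A1}}

\begin{lemma}\label{lem:A1}
Let $\eps\in(0,\half]$. Let $b\geq0$, $f$ and $\psi$ be bounded $(\cG_t)$-progressive fields on $[0,\tau]\times\eps\Z$. Suppose that $\psi(t,x)+\int_0^t(bD_\eps\psi+f)(s,x)\,ds$ is a continuous martingale for each $x$. Then, for $r<t$:
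\begin{enumerate}[label=(\roman*)]
\item $\psi(r,x)\leq\E\big[\sup_y\psi(t,y)+\int_r^t\sup_yf(s,y)\,ds\mid\cG_r\big]$;
\item if $f=0$ and $A:=\int_r^t\inf_yb(s,y)\,ds>0$ a.s., then
\[
|\nabla\psi(r,x)|\leq8\,\E\Big[\sup_y|\psi(t,y)|\,(2+A^{-1/2})\;\Big|\;\cG_r\Big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For each $\omega$, let $P_s(x,y)$ be the transition probability from time $r$ to time $s$ of the chain with generator $bD_\eps$. It is adapted and Lipschitz in $s$, and it solves the forward equation. Its tails in $y$ are dominated by those of a fixed Poisson law. By the product rule,
\[
\sum_yP_s(x,y)\psi(s,y)+\int_r^s\sum_yP_{s'}(x,y)f(s',y)\,ds'
\]
is a martingale in $s$. This proves (i).

For (ii), fix $\omega$ and put $\ell_0:=\min(\half,A^{1/2})$. It suffices to prove that $\sum_y|P_t(x+\eps,y)-P_t(x,y)|\leq8\eps/\ell_0$. This is trivial if $\ell_0<\eps$. Otherwise, choose $\ell\in\eps\Z\cap[\ell_0/2,\ell_0]$. Run two chains from $x$ and $x+\eps$, independently until they meet and together afterwards. Their distance moves by steps of $\pm\eps$. Stop it when it first equals $0$ or $\ell$, or at time $t$.

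Let $F(z):=z(2\ell-z)$. Then $\nabla^2F=-2$, and the first difference quotients of $F$ within $[0,\ell]$ are bounded by $2\ell\leq1$. So, before stopping, $F$ of the distance has drift at most $-\inf_yb(s,y)$. If the chains have not met by time $t$, then either the distance has reached $\ell$, where $F=\ell^2$, or it was not stopped before $t$. Dynkin's formula gives
\[
\min(\ell^2,A)\,\operatorname{Prob}(\text{no meeting by time }t)\leq F(\eps)\leq2\ell\eps .
\]
As $\ell^2\leq A$, this probability is at most $2\eps/\ell\leq4\eps/\ell_0$. The required sum is at most twice this probability.
\end{proof}

\subsection{Lemma \ref{lem:A2}}

The following compactness argument is of a standard type; compare \citet{TT}.

\begin{lemma}\label{lem:A2}
Every sequence of models with bounded costs has a subsequence whose prices converge to those of a model. The cost of that model is at most the lower limit of the costs along the subsequence.
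\end{lemma}

\begin{proof}
Put $Q_t:=\int_0^tu_r\,dr$. Then $Q_t-Q_s\leq(t-s)^{1-1/p}(\int_0^Tu_r^p\,dr)^{1/p}$ and $d\langle X\rangle\leq\bar v\,dQ$. So the laws of $(W,X,Q)$ are tight, and we pass to a weakly convergent subsequence.

The law of $W$ is fixed. Therefore expectations converge for all bounded functionals that are measurable in $W$ and continuous in $(X,Q)$ \citep{JM}, and hence for uniformly integrable ones. In particular, the prices converge. The variables $\bar vQ_T$ are uniformly integrable, so for $F\in C_c^\infty(\R^{d+1})$ the process
\[
F(W_t,X_t)-\frac12\int_0^t\Delta_wF(W_r,X_r)\,dr-\frac12\int_0^tv_r\,DF(W_r,X_r)\,dQ_r
\]
remains a martingale in the limit.

The function $h$ is convex and superlinear, with $h(0+)=\infty$. Hence $Q\mapsto\int_0^Th(\dot Q_t)\,dt$ is lower semi-continuous for uniform convergence, if we set it to $+\infty$ unless $Q$ is absolutely continuous with $\dot Q>0$ a.e. This gives the bound on the cost of $u:=\dot Q$ in the limit. Finally, set $B:=\int(vu)^{-1/2}(dX+\half vu\,dt)$. By L\'evy's theorem, $(W,B)$ is a Brownian motion, so the limit is a model.
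\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Andersen and Piterbarg(2007)]{AP} Andersen, L. and Piterbarg, V. (2007). Moment explosions in stochastic volatility models. \emph{Finance Stoch.}, 11.
\bibitem[Andrews and Clutterbuck(2009)]{AC} Andrews, B. and Clutterbuck, J. (2009). Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable. \emph{J. Differential Equations}, 246.
\bibitem[Avellaneda et~al.(1997)]{AFHS} Avellaneda, M., Friedman, C., Holmes, R. and Samperi, D. (1997). Calibrating volatility surfaces via relative-entropy minimization. \emph{Appl. Math. Finance}, 4.
\bibitem[Carr and Madan(2005)]{CM} Carr, P. and Madan, D. (2005). A note on sufficient conditions for no arbitrage. \emph{Finance Res. Lett.}, 2.
\bibitem[Chassagneux et~al.(2026a)]{CCLRa} Chassagneux, J.-F., Cr\'epey, S., Loeper, G. and Ruelland, J. (2026a). Well-posedness of semimartingale optimal transport with partial marginal constraints for model calibration. arXiv:2611.17902.
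\bibitem[Chassagneux et~al.(2026b)]{CCLRb} Chassagneux, J.-F., Cr\'epey, S., Loeper, G. and Ruelland, J. (2026b). Differentiability and convexity of the solution maps for fully non-linear parabolic HJB equations. arXiv:2610.35476.
\bibitem[Cheng et~al.(2026)]{CCL} Cheng, L., Cheng, X. and Liu, S. (2026). Calibrating local rough volatility models: a lifted optimal-transport formulation solved by neural operators. arXiv:2612.28139.
\bibitem[Cox et~al.(1985)]{CIR} Cox, J., Ingersoll, J. and Ross, S. (1985). A theory of the term structure of interest rates. \emph{Econometrica}, 53.
\bibitem[Cranston(1991)]{Cra} Cranston, M. (1991). Gradient estimates on manifolds using coupling. \emph{J. Funct. Anal.}, 99.
\bibitem[Cvitani\'c et~al.(1999)]{CPT} Cvitani\'c, J., Pham, H. and Touzi, N. (1999). Super-replication in stochastic volatility models under portfolio constraints. \emph{J. Appl. Probab.}, 36.
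\bibitem[Davis and Hobson(2007)]{DH} Davis, M. and Hobson, D. (2007). The range of traded option prices. \emph{Math. Finance}, 17.
\bibitem[Guo and Loeper(2021)]{GL} Guo, I. and Loeper, G. (2021). Path dependent optimal transport and model calibration on exotic derivatives. \emph{Ann. Appl. Probab.}, 31.
\bibitem[Guo et~al.(2022)]{GLW} Guo, I., Loeper, G. and Wang, S. (2022). Calibration of local-stochastic volatility models by optimal transport. \emph{Math. Finance}, 32. arXiv:1906.06478.
\bibitem[Gy\"ongy and Krylov(1996)]{GK} Gy\"ongy, I. and Krylov, N. (1996). Existence of strong solutions for It\^o's stochastic equations via approximations. \emph{Probab. Theory Related Fields}, 105.
\bibitem[Jacod and M\'emin(1981)]{JM} Jacod, J. and M\'emin, J. (1981). Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e. \emph{S\'eminaire de Probabilit\'es XV}.
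\bibitem[Kazamaki(1994)]{Kaz} Kazamaki, N. (1994). \emph{Continuous Exponential Martingales and BMO}. Springer.
\bibitem[Kolesnikov et~al.(2026)]{KNS} Kolesnikov, A., Novikova, A. and Sokolov, K. (2026). Duality for a martingale transport problem with moment constraints. arXiv:2609.03187.
\bibitem[Krylov(2000)]{Kry00} Krylov, N. (2000). On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probab. Theory Related Fields}, 117.
\bibitem[Krylov(2012)]{Kry12} Krylov, N. (2012). Some $L_p$-estimates for elliptic and parabolic operators with measurable coefficients. \emph{Discrete Contin. Dyn. Syst. Ser. B}, 17.
\bibitem[Krylov(2023)]{Kry23} Krylov, N. (2023). On diffusion processes with drift in $L_{d+1}$. \emph{Potential Anal.}, 59.
\bibitem[Loeper and Quir\'os(2018)]{LQ} Loeper, G. and Quir\'os, F. (2018). Interior second derivative estimates for nonlinear diffusions. arXiv:1812.11253.
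\bibitem[Peng(1992)]{Peng} Peng, S. (1992). Stochastic Hamilton--Jacobi--Bellman equations. \emph{SIAM J. Control Optim.}, 30.
\bibitem[Qiu(2026)]{Qiu} Qiu, J. (2026). Existence and uniqueness of viscosity solutions for stochastic Hamilton--Jacobi--Bellman equations. arXiv:2610.10806.
\bibitem[Revuz and Yor(1999)]{RY} Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, third edition. Springer.
\bibitem[Rockafellar(1970)]{Roc} Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
\bibitem[Samperi(2002)]{Sam} Samperi, D. (2002). Calibrating a diffusion pricing model with uncertain volatility: regularization and stability. \emph{Math. Finance}, 12.
\bibitem[Tan and Touzi(2013)]{TT} Tan, X. and Touzi, N. (2013). Optimal transportation under controlled stochastic dynamics. \emph{Ann. Probab.}, 41.
\end{thebibliography}

\end{document}
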